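# Tuning-Free Social Learning for Tracking Two-State Hidden Markov Models: The Exact Price of Not Knowing the Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers a network of agents that track a two-state Markov chain whose transition probabilities are proportional to a small parameter ε. Adaptive social learning attains the centralized error law ε log(1/ε) when its forgetting is tuned to ε. We ask what can be attained when one monotone update of the current belief must serve for every ε. For known likelihoods with bounded log-likelihood ratios, and observations that are conditionally independent across agents and time, we construct a fixed nonlinear forgetting law that preserves the scaling law. We also determine the optimal constant. Measured by the upper limit as ε → 0, the best error ratio to the centralized filter that knows ε is an explicit function of the two Kullback–Leibler divergences. It equals 27/8 when they coincide and is always smaller than 4. The lower bound also holds for a fusion center running any monotone scalar recursion. Fixed nonexpansive forgetting laws cannot do better than order √ε.**

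***Index Terms*—Adaptive social learning, hidden Markov model, rare transitions, nonlinear forgetting, online bidding.**

## I. Introduction and Background

An agent that tracks a changing state must forget old evidence, and the right amount of forgetting depends on how often the state changes. This frequency is seldom known. In this work we ask whether a network of agents can do without it.

We consider a stationary Markov chain $\theta_i^\star\in\{+,-\}$ with

$$\mathbb P[\theta_i^\star\neq\theta\mid\theta_{i-1}^\star=\theta]=\varepsilon q_\theta,\qquad q_+,q_->0. \tag{1}$$

Its stationary probabilities are $p_\pm$, and we put $\omega\triangleq p_+q_+=p_-q_-$. At time $i$, agent $k\in\{1,\dots,K\}$ observes $x_{k,i}$, drawn from $L_k(\cdot|\theta_i^\star)$, and computes

$$\xi_{k,i}\triangleq\log\frac{L_k(x_{k,i}|+)}{L_k(x_{k,i}|-)}.$$

Khasminskii and Zeitouni [1] showed that the optimal centralized filter has steady-state error probability of order $\varepsilon\log(1/\varepsilon)$. Khammassi, Bordignon, Matta, and Sayed [2] obtained the same order for adaptive social learning (ASL) [3], with an adaptation parameter $\delta$ proportional to $1/\log(1/\varepsilon)$. For one agent in a symmetric Gaussian model, Pambukyan and Nersisyan [4] showed that tuned exponential weights lose a factor of at most $2\log2$, and that tuned two-block weights attain the centralized constant. The diffusion HMM strategy [5] uses the whole transition matrix.

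All these strategies depend on $\varepsilon$. Adaptive filters can estimate the transition rates, but they maintain jump counts and occupation times besides the belief [6]. In social learning, the current belief is normally the only record of the past, and a higher incoming belief leads to a higher updated belief. These properties correspond to the imperfect recall and monotonicity postulates of [7]. Our question is the following: *can one rule of this kind, fixed once and for all, attain the scaling law, and at what price?*

We study the following recursion for the log-belief ratios $\lambda_{k,i}=\log[\mu_{k,i}(+)/\mu_{k,i}(-)]$:

$$\psi_{k,i}=f(\lambda_{k,i-1})+\gamma_k\xi_{k,i}\qquad\text{(self-learning)} \tag{2}$$

$$\lambda_{k,i}=\sum_{\ell=1}^K a_{\ell k}\psi_{\ell,i}\qquad\text{(combination)} \tag{3}$$

Here $\gamma_k>0$, $a_{\ell k}\ge0$, $\sum_\ell a_{\ell k}=1$, and the initial vector $\lambda_0\in\mathbb R^K$ is deterministic. Agent $k$ decides $+$ when $\lambda_{k,i}>0$, and $-$ otherwise.

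We call $f$ a *forgetting law* if it is nondecreasing, $f(0)=0$, and, for some finite $G\ge 0$,

$$0<\frac{f(u)}{u}\le1\quad(u\ne0),\qquad f(u)-f(v)\le u-v+G\quad(u\ge v). \tag{4}$$

Thus forgetting weakens a preference without reversing it, and enlarges a difference of opinion by at most a bounded amount. The law is *nonexpansive* if $G=0$. ASL, for which $f(u)=(1-\delta)u$, is nonexpansive. So is the prediction step of an HMM filter with a symmetric switching probability below $1/2$. A strategy is *tuning-free* if none of its ingredients depends on $\varepsilon$.

Under the assumptions of Section II, we prove three results.

1. A tuning-free strategy attains the law $\varepsilon\log(1/\varepsilon)$, with any constant above an explicit value $\kappa_u$ (Theorem 1).
2. No tuning-free strategy of the form (2)–(4) attains a constant below $\kappa_u$ for all small $\varepsilon$. Neither does any tuning-free centralized monotone scalar recursion (Theorem 2).
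3. A tuning-free strategy with a nonexpansive law has error probability at least of order $\sqrt\varepsilon$ (Theorem 3).

The constant arises from *online bidding*. In that problem, a player submits increasing bids until one exceeds an unknown target, and pays for all of them. The optimal ratio of payment to target is $4$ for deterministic bids and $e$ for randomized bids [8]. Mixtures of a few geometric strategies are studied for the related line search problem in [9]. We borrow the use of staggered geometric sequences from this literature. Our main step is to show that a tuning-free monotone rule is forced to bid for the target $\log(1/\varepsilon)$, once for each hypothesis.

We also borrow the gains $\gamma_k=1/\pi_k$ from [10], and the change of measure that is standard in quickest detection [11]. Deliberately slow transitions between memory states appear in the finite-memory tests of Hellman and Cover [12].

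## II. Assumptions

We use the assumptions of [2], specialized to two hypotheses. The network and the likelihoods stay fixed as $\varepsilon\to0$.

**Assumption 1 (Bounded log-likelihood ratios)** *There is a finite $B$ such that $|\xi_{k,i}|\le B$ for every agent and every observation.* ■

**Assumption 2 (Statistical model)** *Given the state sequence, the observations are independent across agents and over time, and $x_{k,i}$ has law $L_k(\cdot|\theta_i^\star)$.* ■

**Assumption 3 (Global identifiability)** *The two likelihoods of at least one agent define different distributions.* ■

**Assumption 4 (Primitive matrix)** *The matrix $A=[a_{\ell k}]$ is primitive.* ■

Let $\pi$ be the Perron vector, with $A\pi=\pi$, $\pi_k>0$, and $\sum_k\pi_k=1$. We write $\mathbb P_\pm$ and $\mathbb E_\pm$ when the state is frozen at $\pm$. A superscript indicates the initial condition. Define

$$\xi_i\triangleq\sum_k\xi_{k,i},\qquad D_+\triangleq\mathbb E_+\xi_i>0,\qquad D_-\triangleq-\mathbb E_-\xi_i>0.$$

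Since $\xi_i$ is the centralized log-likelihood ratio, $\mathbb E_+e^{-\xi_i}=\mathbb E_-e^{\xi_i}=1$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and the strategy, but not on $\varepsilon$ or on running indices. Inequalities between vectors are entrywise.

## III. Tuning-Free Social Learning and Markov Chains

### A. Benchmark and Key Quantities

Let $P_k(\varepsilon)$ be the upper limit, as $i\to\infty$, of the error probability of agent $k$. By [1, Theorem 1], the corresponding quantity for the optimal centralized filter is $(\kappa_c+o(1))\,\varepsilon\log(1/\varepsilon)$, where

$$\kappa_c=\omega\Big(\frac1{D_+}+\frac1{D_-}\Big).$$

We use this result only for comparison. The tuning-free constant is

$$\boxed{\;\kappa_u\triangleq\omega\left[\max_{0<\zeta<\min(D_+,D_-)}\zeta\Big(1-\frac{\zeta}{D_+}\Big)\Big(1-\frac{\zeta}{D_-}\Big)\right]^{-1}.} \tag{5}$$

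Maximizing the cubic gives

$$\frac{\kappa_u}{\kappa_c}=\frac{3(1+\nu)^2}{1+2\nu},\qquad \nu\triangleq\frac{\sqrt{D_+^2-D_+D_-+D_-^2}}{D_++D_-}\in\Big[\frac12,1\Big). \tag{6}$$

Hence $27/8\le\kappa_u/\kappa_c<4$, with equality on the left exactly when $D_+=D_-$.

Let $g(u)\triangleq u-f(u)$ be the amount forgotten, and let $\bar\lambda\triangleq\pi^{\mathsf T}\lambda$. Then

$$\bar\lambda_i-\bar\lambda_{i-1}=Y_i-\sum_k\pi_k\,g(\lambda_{k,i-1}),\qquad Y_i\triangleq\sum_k\pi_k\gamma_k\xi_{k,i}, \tag{7}$$

with $\mathbb E_-Y_i<0<\mathbb E_+Y_i$. We first show that every agent stays close to this average.

**Lemma 1 (Bounded disagreement)** *For every sufficiently large $\Delta$, there is a closed set $\mathcal S\subset\mathbb R^K$ that is invariant under (2)–(3), contains $\lambda_0$ and all constant vectors, and satisfies $|\lambda_k-\bar\lambda|\le\Delta$ for all $\lambda\in\mathcal S$ and all $k$. The required size of $\Delta$ depends on $f$ only through $G$.*

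*Proof:* Write $\operatorname{osc}v=\max_kv_k-\min_kv_k$. By primitivity, the seminorm $\|v\|=\sum_{t\ge0}\operatorname{osc}((A^{\mathsf T})^tv)$ is at most $C_A\operatorname{osc}v$ for some $C_A\ge1$. It satisfies $\|A^{\mathsf T}v\|=\|v\|-\operatorname{osc}v$.

Let $\lambda'$ be the update of $\lambda$. Put $d=\operatorname{osc}\lambda$, $d'=\operatorname{osc}\lambda'$, and $B'=2B\max_k\gamma_k$. Let $m$ and $M$ be the smallest and largest entries of $\lambda$. Monotonicity gives $d'\le f(M)-f(m)+B'$. By (4), $g(m)-G\le g(\lambda_k)\le g(M)+G$. Therefore

$$\operatorname{osc}g(\lambda)\le d-d'+B'+2G,$$

$$\|\lambda'\|\le\|\lambda\|-d+C_A(d-d'+2B'+2G).$$

The function $\Psi(\lambda)=\|\lambda\|+C_A\operatorname{osc}\lambda$ is at most $2C_Ad$, so

$$\Psi(\lambda')\le\Big(1-\frac1{2C_A}\Big)\Psi(\lambda)+2C_A(B'+G).$$

Take $\mathcal S=\{\Psi\le\Delta\}$, with $\Delta\ge\max\{\Psi(\lambda_0),\,4C_A^2(B'+G)\}$. ■

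### B. A Forgetting Law for All Drifts

Our law forgets nothing except on a sparse family of intervals, which we call *walls*. Under a constant state, the belief needs time about $e^{b_n}$ to climb wall $n$, where $b_n$ grows geometrically. During a sojourn of length $1/\varepsilon$, it therefore stops at the first wall whose $b_n$ exceeds $\log(1/\varepsilon)$. After a switch, it must travel back a distance of about $b_1+\dots+b_n$. The numbers $b_n$ are the bids.

**Theorem 1 (Tuning-free scaling law)** *Let Assumptions 1–4 hold, and let $\kappa>\kappa_u$. There is a continuous forgetting law, depending only on $A$, the likelihoods, and the ratio $\kappa/\kappa_u$, with the following property. With $\gamma_k=1/\pi_k$ and $\lambda_0=0$, every agent satisfies*

$$P_k(\varepsilon)\le\kappa\,\varepsilon\log\frac1\varepsilon\qquad\text{for all sufficiently small }\varepsilon.$$

*Proof:*

**Step 1: Construction.** Fix $\eta\in(0,1)$ with $(1+\eta)(1+2\eta)\kappa_u<\kappa$. Let $\zeta$ be the maximizer in (5), and put

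$$\rho=\frac1{1-\zeta/D_+},\qquad r=\frac{\rho}{1-\zeta/D_-}.$$

Then $1<\rho<r$ and $\kappa_u=\omega r/\zeta$. Choose $\Delta\ge2KB$ from Lemma 1 for $G=2KB$. Starting from $z_0=0$, define for $n\ge1$

$$b_n=\frac{10\Delta}{\eta}\,r^n,\qquad y_n=z_{n-1}+(1+\eta)b_n,\qquad z_n=y_n+\eta b_n.$$

Wall $n$ is the interval $(y_n,z_n)$. Let

$$g_\pm=\eta\log\mathbb E_\pm e^{\pm\xi_i/\eta}\in(0,KB].$$

For $u\ge0$, set

$$g(u)=\min\Big\{g_+,\ \operatorname{dist}\Big(u,\ \mathbb R\setminus\bigcup_n(y_n+\Delta,\,z_n-\Delta)\Big)\Big\}. \tag{8}$$

For $u<0$, set $g(u)=-\tilde g(-u)$. Here $\tilde g$ is given by (8) with $g_-,\rho y_n,\rho z_n$ in place of $g_+,y_n,z_n$.

The function $g$ is $1$-Lipschitz, vanishes near zero, and satisfies $ug(u)\ge0$ and $|g|\le KB$. Hence $f(u)=u-g(u)$ is a forgetting law with $G=2KB$.

With our gains, $Y_i=\xi_i$. By (7) and Lemma 1, the increment $\bar\lambda_i-\bar\lambda_{i-1}$ has magnitude at most $\Delta$ and has the following properties.

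- (i) It is always at least $\xi_i-g_+$.
- (ii) It is at least $\xi_i$ if $\bar\lambda_{i-1}\notin\bigcup_n(y_n,z_n)$.
- (iii) It is at most $\xi_i$ if $\bar\lambda_{i-1}\ge\Delta$.
- (iv) It equals $\xi_i-g_+$ if $\bar\lambda_{i-1}\in[y_n+3\Delta,\,z_n-3\Delta]$.

These facts and the estimates below have mirror images, obtained by exchanging the signs and replacing $b_n$ by $\rho b_n$.

**Step 2: Mistakes under a frozen state.** We claim that, for every initial vector $s\in\mathcal S$,

$$\sum_{t\ge0}\mathbb P_+^s[\bar\lambda_t\le\Delta]\le\frac{\max(-\bar s,0)}{D_+}+C. \tag{9}$$

Define a right-continuous function $V$ on $[0,\infty)$ with $V(0)=0$. It has slope $-1$ on each $[z_{n-1},y_n)$ and slope $1/\eta$ on each $[y_n,z_n)$. It jumps upward by $J=(1+1/\eta)\Delta$ at each $y_n$ and $z_n$, $n\ge1$. Then

$$V(z_n)=V(z_{n-1})-\eta b_n+2J,$$

and $V\le V(z_{n-1})+J$ on $[z_{n-1},z_n)$. Consequently, $h(u)=\int_u^\infty e^{V(v)}dv$ is finite and strictly decreasing.

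Let $u>\Delta$, and let $\sigma$ be the slope of $V$ at $u$. For $|w|\le\Delta$, the quantity $V(u+w)-V(u)-\sigma w$ is zero or has the sign of $w$, because a jump outweighs any change of slope. Integrating gives

$$h(u+w)-h(u)\le-e^{V(u)}\,\frac{e^{\sigma w}-1}{\sigma}.$$

Take $w=\xi_i$ if $\sigma=-1$, and $w=\xi_i-g_+$ if $\sigma=1/\eta$. In both cases $\mathbb E_+e^{\sigma w}=1$, and the true increment is at least $w$ by (i) and (ii). Thus $h(\bar\lambda_t)$, stopped when $\bar\lambda_t\le\Delta$, is a supermartingale under $\mathbb P_+$. From $\bar\lambda\ge2\Delta$, the probability of ever returning to $(-\infty,\Delta]$ is at most $h(2\Delta)/h(\Delta)<1$.

By (ii) and Wald's identity, the expected time to reach $[2\Delta,\infty)$ from $s$ is at most $(\max(-\bar s,0)+3\Delta)/D_+$. Every later return lands in $[0,\Delta]$, and the number of returns has a geometric tail. This proves (9).

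**Step 3: The walls confine the belief.** We claim that under the switching model (1), for all sufficiently small $\varepsilon$,

$$\sup_i\mathbb P[\bar\lambda_i\ge z_n]\le2e^{-cb_n}\qquad\text{whenever }b_n\ge\ell\triangleq(1+\eta)\log\frac1\varepsilon. \tag{10}$$

Two increasing functions of $\xi_i$ are nonnegatively correlated, so

$$\mathbb E_+e^{\xi_i/\eta}=\mathbb E_-[e^{\xi_i}e^{\xi_i/\eta}]\ge\mathbb E_-e^{\xi_i/\eta}.$$

Hence $\exp\{\eta^{-1}\sum_t(\xi_t-g_+)\}$, started at any fixed time, is a supermartingale under the switching model.

Say that wall $n$ is *crossed* when $\bar\lambda$ passes from $(-\infty,y_n]$ to $[z_n,\infty)$. By (iv), a crossing requires a sum of consecutive terms $\xi_t-g_+$ to reach $\eta b_n-7\Delta$. Apply the maximal inequality and a union bound over the first term of this sum. A crossing within a given window of $T$ steps then has probability at most $CTe^{-b_n}$.

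Take $T=\lceil e^{b_n/(1+\eta/2)}\rceil$, and suppose $\bar\lambda_i\ge z_n$. If $i<T$, wall $n$ was crossed during $[0,i]$. Otherwise, at least one of the following occurs:

- $\bar\lambda_{i-T}\ge z_{n+1}$;
- wall $n$ or wall $n+2$ is crossed during $[i-T,i]$;
- $\bar\lambda$ stays in $(y_n,z_{n+2})$ throughout $[i-T,i]$.

For the last event, divide the window into blocks of length $\lceil2z_{n+2}/D_-\rceil\le Cb_n$. By (iii), no block can have $\sum\xi_t\le-z_{n+2}$. Given the past, the state equals $-$ throughout a block with probability at least $\varepsilon q_+(1-\varepsilon q_-)^{Cb_n}$. In that case, the block sum is at most $-z_{n+2}$ with probability at least $1/2$, by the law of large numbers.

Since $\varepsilon\ge e^{-b_n/(1+\eta)}$, each block rules out the last event with conditional probability at least

$$c\exp\Big\{-\frac{b_n}{1+\eta}-C\varepsilon b_n\Big\}.$$

There are at least $cT/b_n$ blocks. For small $\varepsilon$, the last event therefore has probability at most $\exp(-e^{cb_n})$.

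Fix a finite horizon, and let $Q_n$ be the maximum of $\mathbb P[\bar\lambda_i\ge z_n]$ over that horizon. We have shown that $Q_n\le Q_{n+1}+e^{-cb_n}$ whenever $b_n\ge\ell$. Since the increments are bounded, $Q_n=0$ for large $n$. Summing proves (10), uniformly in the horizon.

**Step 4: Steady-state error.** Let $e_t(u)=\mathbb P_-^{u\mathbf 1}[\bar\lambda_t\ge-\Delta]$. The mirror image of (9) gives $\sum_te_t(u)\le u/D_-+C$ for $u\ge0$. Let $n$ be the first index with $b_n\ge\ell$.

A mistake at time $i$ in state $-$ requires $\bar\lambda_i\ge-\Delta$. Decompose this event according to the last time $i-t$ at which the state was $+$. The probability that there is no such time vanishes as $i\to\infty$. The recursion is monotone, and $\lambda_{i-t}\le(\bar\lambda_{i-t}+\Delta)\mathbf 1$. Hence (10) yields

$$\begin{aligned}\limsup_{i\to\infty}\mathbb P[\theta_i^\star=-,\ \lambda_{k,i}\ge0]&\le\varepsilon q_+\sum_{t\ge1}\Big(p_+e_t(z_n+\Delta)+\sum_{j\ge n}2e^{-cb_j}e_t(z_{j+1}+\Delta)\Big)\\&\le\omega\varepsilon\Big(\frac{z_n}{D_-}+C\Big).\end{aligned}$$

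Also, $z_n\le(1+2\eta)b_n\,r/(r-1)$. Let $b^+$ be the smallest of the numbers $b_j$ that is at least $\ell$. Let $b^-$ be the smallest of the numbers $\rho b_j$ that is at least $\ell$. Adding the mirror estimate gives

$$P_k(\varepsilon)\le\omega\varepsilon(1+2\eta)\frac r{r-1}\Big(\frac{b^+}{D_-}+\frac{b^-}{D_+}\Big)+C\varepsilon. \tag{11}$$

If $b_j<\ell\le\rho b_j$ for some $j$, the last parenthesis is at most $\ell(r/D_-+\rho/D_+)$. If $\rho b_j<\ell\le rb_j$, it is at most $\ell(r/(\rho D_-)+r/D_+)$. Our choice of $\rho$ and $r$ gives

$$\frac1{D_+}=\frac{1-1/\rho}{\zeta},\qquad\frac1{D_-}=\frac{1-\rho/r}{\zeta},$$

so both bounds equal $\ell(r-1)/\zeta$. Thus (11) is at most

$$(1+\eta)(1+2\eta)\,\kappa_u\,\varepsilon\log\frac1\varepsilon+C\varepsilon,$$

which proves the theorem. ■

### C. Optimality of the Constant

We prove the converse for a larger class of rules. A *tracker* consists of a state space $\mathcal S$, an initial state, a recursion $s_i=F(s_{i-1},x_i)$ driven by all the observations $x_i=\{x_{k,i}\}_k$, and a partition of $\mathcal S$ into decision regions $\mathcal S_+$ and $\mathcal S_-$. All sets and maps are measurable. Its steady-state error probability $P(\varepsilon)$ is again the upper limit over time.

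We call a tracker *ordered* if $\mathcal S$ has a partial order $\preceq$ with the following properties.

- **(O1)** Each map $F(\cdot,x)$ preserves the order. If $s\in\mathcal S_+$ and $s\preceq s'$, then $s'\in\mathcal S_+$.
- **(O2)** There is a finite $C_0$ such that, whenever $s\not\preceq s'$, the expected time under $\mathbb P_-^{s'}$ to reach $\mathcal S_-\cup\{s'':s''\preceq s\}$ is at most $C_0$. The same holds with the signs exchanged and the order reversed.

For a total order, (O2) holds with $C_0=0$. Thus every scalar recursion that is nondecreasing in its previous value, followed by a threshold decision, is ordered. No continuity or additive structure is required. The next two lemmas show that the network recursion is ordered as well.

**Lemma 2 (Reversal)** *Consider (2)–(4). For every $u>0$ there is an integer $n_0$ with the following property. Under either frozen state, and from any initial vector at most $u\mathbf 1$, all entries of $\lambda_{n_0}$ are negative with probability bounded away from zero.*

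*Proof:* By Assumptions 1–3, there are an agent $k_0$ and a number $\alpha>0$ such that the event

$$\{\gamma_{k_0}\xi_{k_0,i}\le-\alpha\}\cap\{\xi_{k,i}\le0\text{ for all }k\}$$

has positive probability under both states. By monotonicity, it suffices to show that the iterates of $v\mapsto A^{\mathsf T}(f(v)-\alpha e_{k_0})$, started at $u\mathbf 1$, become negative. Here $e_{k_0}$ is a coordinate vector.

These iterates decrease to a limit $v^\infty\in[-\infty,u]^K$. Suppose that its largest entry $M$ is nonnegative. By (4), the limiting intermediate value of each agent $\ell$ is at most $M$. Equality is possible only if $v^\infty_\ell=M$ and $\ell\ne k_0$. Thus every agent that sends to a maximizer is itself a maximizer different from $k_0$. This contradicts the irreducibility of $A$. ■

**Lemma 3 (The network is ordered)** *On the set $\mathcal S$ of Lemma 1, with the entrywise order and the decision of any one agent, every strategy (2)–(4) is an ordered tracker.*

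*Proof:* Property (O1) is immediate. If $s\not\le s'$, then $\bar s'<\bar s+2\Delta$. While $\bar\lambda>\Delta$, all entries are positive. The increment (7) is then at most $Y_i$, which is bounded and has negative mean under $\mathbb P_-$. Starting from $s'$, within bounded expected time we therefore have $\bar\lambda\le\bar s-2\Delta$ or $\bar\lambda\le\Delta$.

In the first case, $\lambda\le s$. In the second, apply Lemma 2 with $u=2\Delta$. After an unsuccessful attempt of $n_0$ steps, the entries are bounded above by a constant, so the process returns to $\{\bar\lambda\le\Delta\}$ in bounded expected time. The number of attempts has a geometric tail. The mirror statement is proved in the same way. ■

We also need a deterministic bidding inequality for two interleaved sequences with arbitrary weights.

**Lemma 4 (Two bidders)** *Let $w_+,w_->0$, and let $(\sigma_n)_{n\ge1}$ be a sequence in which both signs occur infinitely often. Denote by $n'$ the first index after $n$ with sign $\sigma_n$. Suppose that positive numbers $S_n$ satisfy*

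$$S_n-S_{n-1}\ge w_{\sigma_n}S_{n'},\qquad n\ge2. \tag{12}$$

*Then there is $r\ge1$ with $w_\pm r<1$ and $r(1-w_+r)(1-w_-r)\ge1$.*

*Proof:* The sequence $S_n$ is increasing. Call $n\ge2$ a *turn* if $\sigma_n\ne\sigma_{n+1}$, and let $r$ be the infimum of $S_{n+1}/S_{n-1}$ over all turns. If $n$ is a turn, so is $n'-1$. Hence $S_{n'}\ge rS_{n'-2}\ge rS_n$, and

$$S_{n-1}\le(1-w_{\sigma_n}r)S_n\qquad\text{at every turn}. \tag{13}$$

In particular, $w_\pm r<1$. Suppose that $r(1-w_+r)(1-w_-r)=1-\alpha$ with $\alpha>0$. We will show that

$$rS_{n-1}\le(1-\alpha)S_{n+1}\qquad\text{at every turn}, \tag{14}$$

which contradicts the definition of $r$.

By symmetry, assume $\sigma_n=-$. Let $N=n'-1$ be the next turn. If $N=n+1$, two applications of (13) give (14).

Otherwise, let $m$ be the first index $j\ge n+1$ with $S_j\le(1-w_+r)S_{j+1}$. By (13) at $N$, we have $m\le N-1$. For $n+1\le j\le m$ we have $j'=j+1$, so (12) gives

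$$E_j\triangleq rS_{j-1}-S_j\le(r-1)S_j-w_+rS_{j+1}.$$

For $j<m$, the right side is at most $E_{j+1}$. For $j=m$, it is at most $(r-1/(1-w_+r))S_m$. The latter is therefore an upper bound on $E_{n+1}$.

Moreover, $S_{N+1}\ge rS_{N-1}\ge rS_m$, so (12) gives $S_{n-1}\le S_n-w_-rS_m$. It follows that

$$rS_{n-1}-S_{n+1}\le E_{n+1}-w_-r^2S_m\le-\frac{\alpha S_m}{1-w_+r}\le-\alpha S_{n+1}.$$

This is (14). ■

**Theorem 2 (Price of not knowing the drift)** *Under Assumptions 1–4, every ordered tracker that does not depend on $\varepsilon$ satisfies*

$$\limsup_{\varepsilon\to0}\frac{P(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge\kappa_u.$$

*Consequently, for every agent $k$,*

$$\inf\ \limsup_{\varepsilon\to0}\frac{P_k(\varepsilon)}{\varepsilon\log(1/\varepsilon)}=\kappa_u, \tag{15}$$

*where the infimum is over the tuning-free strategies (2)–(4) on the given network.*

*Proof:* Equation (15) follows from the first assertion, Lemma 3, and Theorem 1. For the first assertion, suppose that $P(\varepsilon)\le\kappa\varepsilon\log(1/\varepsilon)$ for all small $\varepsilon$, with $0<\kappa<\infty$. We must show that $\kappa\ge\kappa_u$. We compare the drifts $\varepsilon=e^{-a\Lambda}$ for different values of $a$, as $\Lambda\to\infty$.

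**Step 1: Levels.** Let $\tau$ be the first time $t\ge0$ with $s_t\in\mathcal S_-$. Put $\beta=1-\Lambda^{-2}$ and

$$R(s)=D_-\,\mathbb E_-^s\sum_{t<\tau}\beta^t,\qquad\mathcal L(u)=\{s:R(s)\le u\Lambda\}.$$

Thus $R(s)$ measures the evidence needed to overturn a decision for $+$. We have $\mathcal L(0)=\mathcal S_-$. By (O1), $R$ is nondecreasing. By (O2) and the strong Markov property,

$$R(s')>R(s)+D_-C_0\quad\Longrightarrow\quad s\preceq s'. \tag{16}$$

For $\mathcal B\subset\mathcal S$, define the monotone and subadditive set function

$$m_\varepsilon(\mathcal B)=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\mathbb P[\theta_i^\star=+,\ s_i\in\mathcal B].$$

By a diagonal argument, there is a sequence $\Lambda\to\infty$ along which

$$I(a,u)=\lim-\frac1\Lambda\log m_{e^{-a\Lambda}}(\mathcal L(u))\in[0,\infty]$$

exists for all positive rationals $a$ and $u$. We require the same of the mirror quantities. All limits below are taken along this sequence.

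The function $I(a,\cdot)$ is nonincreasing. Define

$$H_+(a)=\inf\{u:I(a,u)=0\},$$

and define $H_-(a)$ by the mirror construction. In words, $H_+(a)$ is the lowest level that is not exponentially rare when the state is $+$ and the drift is $e^{-a\Lambda}$.

**Step 2: Cost of a switch.** Let $\varepsilon=e^{-a\Lambda}$. Decomposing according to the last switch gives

$$\mathbb P[\theta_i^\star=-,\,s_i\in\mathcal S_+]\ge\varepsilon q_+\sum_{t=1}^i(1-\varepsilon q_-)^{t-1}\,\mathbb E\big[\mathbf 1\{\theta_{i-t}^\star=+\}\,\mathbb P_-^{s_{i-t}}[\tau>t]\big].$$

For large $\Lambda$ we have $1-\varepsilon q_-\ge\beta$. The lower Cesàro limit in $i$ is then at least

$$\varepsilon q_+\Big[\big(p_+-m_\varepsilon(\mathcal L(u))\big)\frac{u\Lambda}{D_-}-1\Big].$$

If $u<H_+(a)$, then $m_\varepsilon(\mathcal L(u))\to0$. Add the mirror estimate and compare with $P(\varepsilon)\le\kappa\varepsilon a\Lambda$. This gives

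$$w_+H_+(a)+w_-H_-(a)\le a,\qquad w_\pm\triangleq\frac{\omega}{\kappa D_\mp}. \tag{17}$$

In particular, $H_\pm(a)$ are finite.

**Step 3: Four estimates.** Write $N_T^s(\mathcal B)=\sum_{t=0}^{T-1}\mathbb P_+^s[s_t\in\mathcal B]$ and $q=\max(q_+,q_-)$.

*(a) Frozen and switching states.* Let $n_T(\mathcal B)$ be the upper Cesàro limit of $\mathbb E[\mathbf 1\{\theta_i^\star=+\}N_T^{s_i}(\mathcal B)]/T$. Given the past, a switch occurs within $T$ steps with probability at most $q\varepsilon T$. Therefore

$$(1-q\varepsilon T)\,n_T(\mathcal B)\le m_\varepsilon(\mathcal B)\le n_T(\mathcal B)+q\varepsilon T. \tag{18}$$

Say that $\mathcal V$ *feeds* $\mathcal W$ *at rate* $\vartheta$ *with lag* $T$ if

$$N_{3T}^s(\mathcal W)\ge\vartheta N_T^s(\mathcal V)\qquad\text{for all }s\in\mathcal S.$$

In that case,

$$m_\varepsilon(\mathcal W)\ge\frac\vartheta4\big(m_\varepsilon(\mathcal V)-q\varepsilon T\big)\qquad\text{if }q\varepsilon T\le\tfrac1{12}, \tag{19}$$

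$$N_{2T'}^s(\mathcal W)\ge\frac\vartheta3N_{T'}^s(\mathcal V)\qquad\text{if }T'\ge3T. \tag{20}$$

Inequality (19) follows from (18). To obtain (20), apply the definition at each of the times $0,T,2T,\dots$ below $T'$. Each visit to $\mathcal W$ is then counted at most three times.

*(b) Transfer.* Let $1\le t\le T$. Suppose that, from every state of $\mathcal V$, the set $\mathcal U$ is reached within $t$ steps with $\mathbb P_+$-probability at least $p$. Suppose also that $N_T^s(\mathcal W)\ge\varphi T$ for all $s\in\mathcal U$. Then $\mathcal V$ feeds $\mathcal W$ with lag $T$ at rate

$$\varphi\Big(1+\frac{t+1}{pT}\Big)^{-1}. \tag{21}$$

To see this, start from any $s$. Let $\sigma$ be the time of the first visit to $\mathcal U$, and let $Q=\mathbb P_+^s[\sigma<T+t]$. The expected number of visits to $\mathcal V$ at times $\sigma<j<T$ is at most $TQ$. For the other visits, use

$$p\,\mathbb P_+^s[s_j\in\mathcal V,\ \sigma\ge j]\le\mathbb P_+^s[j\le\sigma\le j+t].$$

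Summing over $j<T$ gives $N_T^s(\mathcal V)\le Q\,(T+(t+1)/p)$. The strong Markov property gives $N_{3T}^s(\mathcal W)\ge Q\varphi T$, and (21) follows.

*(c) Descent.* Fix $0\le u<v$ and $\eta>0$, and let $t=\lceil(v-u+\eta)\Lambda/D_-\rceil$. For large $\Lambda$ and every $s\in\mathcal L(v)$,

$$\mathbb P_+^s[\mathcal L(u)\text{ is reached within }t\text{ steps}]\ge e^{-(v-u+2\eta)\Lambda}. \tag{22}$$

Indeed, call this event $\mathcal E$. On its complement, $\tau>t$ and $R(s_t)>u\Lambda$. Hence

$$v\Lambda\ge R(s)\ge\beta^t\,(D_-t+u\Lambda)\,\mathbb P_-^s[\mathcal E^c].$$

Since $\beta^t\to1$, we obtain $\mathbb P_-^s[\mathcal E]\ge\eta/(v+\eta)-o(1)$. Under $\mathbb P_-$, the sum $\xi_1+\dots+\xi_t$ is at least $-D_-t-\eta\Lambda/2$ with probability tending to one. The identity $\mathbb P_+^s[\mathcal E]=\mathbb E_-^s[\mathbf 1_{\mathcal E}\,e^{\xi_1+\dots+\xi_t}]$ now gives (22), uniformly in $s$.

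*(d) Holding.* Fix positive rationals $a,u,v$ with $u<H_+(a)<v$. Let $0<\eta<a$ and $T=\lceil e^{(a-\eta)\Lambda}\rceil$. Then

$$\inf_{s\in\mathcal L(u)}N_T^s(\mathcal L(v))\ge Te^{-o(\Lambda)}. \tag{23}$$

To prove this, choose a rational $u'\in(u,H_+(a))$, and let $\mathcal B=\mathcal L(v)\setminus\mathcal L(u')$. At $\varepsilon=e^{-a\Lambda}$, subadditivity gives $m_\varepsilon(\mathcal B)\ge e^{-o(\Lambda)}$, whereas $\varepsilon T$ is exponentially small. By (18), some state $s'$ satisfies $N_T^{s'}(\mathcal B)\ge Te^{-o(\Lambda)}$. Restarting at the first visit to $\mathcal B$, we may take $s'\in\mathcal B$.

By (16), for large $\Lambda$ every $s\in\mathcal L(u)$ satisfies $s\preceq s'$. Drive the two trajectories with the same observations. Whenever the upper one is in $\mathcal B$, the lower one is in $\mathcal L(v)$. This proves (23).

**Step 4: The tracker pays for all earlier scales.** We claim that, for positive rationals $a_1<\dots<a_n$,

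$$H_+(a_1)<\dots<H_+(a_n)\quad\Longrightarrow\quad H_+(a_n)\ge a_1+\dots+a_n. \tag{24}$$

Fix a small $\eta\in(0,a_1)$, and choose rationals with

$$H_+(a_j)-\eta<u_j<H_+(a_j)<v_j<H_+(a_j)+\eta,\qquad v_j<u_{j+1}.$$

The case $n=1$ does not use $u_1$ and shows that $H_+>0$. For $n\ge2$, we may therefore take all $u_j$ positive. Put $u_0=0$ and

$$\mathcal U_j=\mathcal L(u_j),\quad\mathcal V_j=\mathcal L(v_j),\quad T_j=\lceil e^{(a_j-\eta)\Lambda}\rceil,\quad d_j=v_{j+1}-u_j+2\eta.$$

Let $1\le j<n$. By (21)–(23), with $\mathcal U_j$ as the intermediate set, $\mathcal V_{j+1}$ feeds $\mathcal V_j$ with lag $T_j$ at rate

$$\exp\{-\Lambda\max(d_j-a_j+\eta,\,0)-o(\Lambda)\}.$$

At $\varepsilon=e^{-a_{j+1}\Lambda}$ we have $m_\varepsilon(\mathcal V_{j+1})=e^{-o(\Lambda)}$, whereas $m_\varepsilon(\mathcal V_j)$ and $\varepsilon T_j$ are exponentially small. Inequality (19) therefore forces

$$d_j-a_j+\eta>0. \tag{25}$$

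We next show by induction that $\mathcal V_j$ feeds $\mathcal S_-$, with lag at most $T_j/3$, at rate

$$\vartheta_j=\exp\Big\{-\Lambda\Big(d_0+\sum_{l=1}^{j-1}(d_l-a_l+\eta)\Big)-o(\Lambda)\Big\}.$$

For $j=1$, use (21) and (22) with $\mathcal U=\mathcal W=\mathcal S_-$, $T=t=O(\Lambda)$, and $\varphi=1/T$.

Suppose that the statement holds for some $j<n$. By (20) and (23),

$$N_{2T_j}^s(\mathcal S_-)\ge2T_j\,\vartheta_je^{-o(\Lambda)}\qquad\text{for all }s\in\mathcal U_j.$$

Apply (21) and (22) with $\mathcal V=\mathcal V_{j+1}$, $\mathcal U=\mathcal U_j$, $\mathcal W=\mathcal S_-$, and $T=2T_j$. By (25), the resulting rate is $\vartheta_{j+1}$. The lag $2T_j$ is at most $T_{j+1}/3$ for large $\Lambda$. This completes the induction.

Finally, apply (19) at $\varepsilon=e^{-a_n\Lambda}$:

$$\kappa a_n\Lambda e^{-a_n\Lambda}\ge P(\varepsilon)\ge m_\varepsilon(\mathcal S_-)\ge\vartheta_ne^{-o(\Lambda)}.$$

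The sum $d_0+\dots+d_{n-1}$ is at most $H_+(a_n)+4n\eta$. Comparing exponents gives $a_1+\dots+a_n\le H_+(a_n)+5n\eta$. Letting $\eta\to0$ proves (24). The same statement holds for $H_-$.

**Step 5: Reduction to bidding.** For real $a\ge1$, let

$$\tilde H_+(a)=\inf\{H_+(a^*):a^*\ge a,\ a^*\text{ rational}\}.$$

This function is finite and nondecreasing, and $\tilde H_+(a)\ge a$.

It also satisfies (24), now for real arguments. Given points $a_j$ with strictly increasing values, choose rationals $a_j^*\ge a_j$ that nearly attain the infima, with $H_+(a_j^*)<\tilde H_+(a_{j+1})$ for $j<n$. Then $a_j^*<a_{j+1}\le a_{j+1}^*$ and $H_+(a_j^*)<H_+(a_{j+1}^*)$. Apply (24) to these rationals and let the approximation error vanish.

Consequently, $\tilde H_+$ takes finitely many values on each bounded interval. Since it is unbounded, it is a step function with jump points $1<b_1^+<b_2^+<\cdots$ tending to infinity. Put $b_0^+=1$. Letting $a_j\uparrow b_j^+$ in (24), we obtain

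$$\tilde H_+\ge b_1^++\dots+b_n^+\qquad\text{on }(b_{n-1}^+,b_n^+). \tag{26}$$

Define $b_j^-$ in the same way. Merge the two sequences $(b_j^\pm)_{j\ge1}$ into $t_1\le t_2\le\cdots$, and let $\sigma_n$ be the sign of the sequence that contributes $t_n$. With $j'$ as in Lemma 4, put

$$S_n=\sum_{j\le n}w_{\sigma_j}t_{j'}.$$

Let a rational $a$ decrease to $t_n$ in (17), and use (26) for both signs. This gives $S_n\le t_n$ for all $n$. Hence

$$S_n-S_{n-1}=w_{\sigma_n}t_{n'}\ge w_{\sigma_n}S_{n'}.$$

Take $r$ from Lemma 4, and set $\zeta=\omega r/\kappa$. Then $0<\zeta<\min(D_+,D_-)$ and

$$\frac\kappa\omega\,\zeta\Big(1-\frac\zeta{D_+}\Big)\Big(1-\frac\zeta{D_-}\Big)\ge1.$$

By (5), $\kappa\ge\kappa_u$. ■

For small $\varepsilon$, the optimal centralized filter is itself a monotone scalar recursion. It escapes Theorem 2 only because it depends on $\varepsilon$. Theorem 1, applied to a single agent that holds all the observations, shows that $\kappa_u$ is also the exact tuning-free constant for such recursions. Thus a fusion center restricted to one monotone statistic pays the same factor (6) as the network.

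### D. Nonexpansive Laws

The law built from (8) has slope $2$ at the outer edge of each wall, so a stronger belief is sometimes discounted less than a weaker one. Some such expansion is necessary.

**Theorem 3 (Square-root barrier)** *Under Assumptions 1–4, every tuning-free strategy (2)–(4) with $G=0$ satisfies $P_k(\varepsilon)\ge c\sqrt\varepsilon$ for every agent and all sufficiently small $\varepsilon$.*

*Proof:* When $G=0$, the function $g$ is nondecreasing. Let $g_\infty=\sup g$ and $m=\mathbb E_+Y_i$. We may assume that $P_k(\varepsilon)<\min(p_+,p_-)/2$. By Lemma 1, for all large $i$, both events

$$\{\theta_i^\star=+,\ \bar\lambda_i\ge-\Delta\}\qquad\text{and}\qquad\{\theta_i^\star=-,\ \bar\lambda_i\le\Delta\}$$

then have probability at least $c$.

Suppose first that $g_\infty\le m$. The increment (7) is at least $Y_i-m$, which is centered and nondegenerate under $\mathbb P_+$. With probability bounded below, no switch occurs in $\lceil1/\varepsilon\rceil$ steps. The central limit theorem therefore gives

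$$\mathbb P[\theta_j^\star=+,\ \bar\lambda_j\ge\Delta+\varepsilon^{-1/2}]\ge c$$

for all large $j$. The increments are bounded below. If the state switches after such a time $j$, all agents keep deciding $+$ for at least $c\varepsilon^{-1/2}$ steps. Summing over the time of the last switch gives $P_k(\varepsilon)\ge c\sqrt\varepsilon$.

Suppose now that $g_\infty>m$, and fix $m'\in(m,g_\infty)$. Above some level $u_0>\Delta$, the increment (7) is at most $Y_i-m'$. From below $u_0$, the next value of $\bar\lambda$ is bounded above by a constant. Hence, starting from $\bar\lambda_0\le\Delta$,

$$\bar\lambda_t\le C+\max_{0\le j\le t}\sum_{j<i\le t}(Y_i-m').$$

Under $\mathbb P_+$, the right side is bounded in probability, uniformly in $t$. By Lemma 2, there is an $n_0$ such that, at each time $t\ge n_0$, all agents decide $-$ with probability at least $c$. Summing over the last switch gives

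$$P_k(\varepsilon)\ge c\sum_{t\ge n_0}\varepsilon q_-(1-\varepsilon q_+)^{t-1},$$

which is bounded away from zero. ■

## IV. Numerical Example

We evaluate the constants for the ten-agent network of [2]. There $q_+=q_-=1$, so $\omega=1/2$. Six agents observe a binomial variable with five trials, whose success probability is $0.4$ in state $+$ and $0.1$ in state $-$. The other four agents are uninformative. This gives

$$D_+\approx9.34,\qquad D_-\approx6.79,\qquad\kappa_c\approx0.127,\qquad\kappa_u\approx0.432.$$

The price of not knowing the drift is therefore a factor of about $3.40$. In the construction of Theorem 1, successive walls grow by the ratio $r\approx2.24$. The negative walls are reflections of the positive ones, dilated by $\rho\approx1.38$. This offset prevents the two hypotheses from reaching their longest relative delays at the same value of $\varepsilon$, which is why the factor is smaller than the value $4$ for a single bidder.

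These figures are evaluations of the asymptotic formulas. They are not simulation results and do not describe the performance at moderate $\varepsilon$.

## V. Concluding Remarks

For two hypotheses and under Assumptions 1–4, social learning attains the law $\varepsilon\log(1/\varepsilon)$ with no knowledge of the drift. Each agent stores only its belief and applies one fixed monotone update. The optimal constant for such strategies is (5), on every primitive network, and fixed nonexpansive forgetting cannot attain even the correct order.

The converse concerns the upper limit as $\varepsilon\to0$ and relies on the order structure. It does not cover nonmonotone updates, or agents that keep a separate estimate of the drift. With three or more hypotheses, beliefs have no natural total order, and the corresponding constant remains open.

## References

[1] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, pp. 1–10, 1996.

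[2] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Fundamental social learning scaling law for tracking hidden Markov models," in *Proc. IEEE ICASSP*, 2025.

[3] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, pp. 6053–6081, 2021.

[4] A. Pambukyan and H. Nersisyan, "Sliding-window detection of hidden regimes under stochastic switching," arXiv:2611.34905, 2026.

[5] M. Kayaalp, V. Bordignon, S. Vlaski, and A. H. Sayed, "Hidden Markov modeling over graphs," in *Proc. IEEE Data Science and Learning Workshop*, 2022.

[6] R. J. Elliott and H. Yang, "How to count and guess well: Discrete adaptive filters," *Appl. Math. Optim.*, vol. 30, pp. 51–78, 1994.

[7] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, no. 2, pp. 445–490, 2018.

[8] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, pp. 455–478, 2008.

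[9] "A time-randomness trade-off for search on a line," arXiv:2612.17040, 2026.

[10] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. EUSIPCO*, 2023.

[11] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.

[12] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, no. 3, pp. 765–782, 1970.
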